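# Estimating the Optimal Cost of Stochastic Minimum-Energy Control from Data: Sharp Excitation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharma and Katewa recently bounded the error with which the optimal cost $J^*$ of open-loop stochastic minimum-energy control (SMEC) can be estimated from terminal states of an unknown linear system. We determine how far such a bound can be improved. We consider Gaussian systems with $n$ states, $m$ inputs and horizon $T$, a normalized terminal constraint with level $\gamma$, and a known bound $\bar\nu$ on the Lagrange multiplier. Excitation is measured as the expected energy per input channel and time step, summed over all experiments. For $mT\ge n$ and $\epsilon$ below an absolute constant, the least excitation that yields $J^*$ to within $\epsilon(J^*+\gamma\bar\nu)$, with probability $3/4$ on every such system, is of order

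$$\bar\nu\left(\frac{n\log^2(1/\epsilon)}{\log^2(n/\epsilon)}+\frac1{\epsilon^2}\right).$$

This quantity depends on neither $m$ nor $T$. The upper bound uses an exact chi-square law for the dual function and needs no persistence of excitation. The lower bound holds for adaptively chosen experiments, whose number is arbitrary but fixed in advance. It rests on a contraction inequality for rotation-invariant polynomials of an adaptively measured Gaussian matrix.

## I. Introduction

Minimum-energy control drives a linear system to a target state with the least input energy. Under process noise the target can be reached only approximately. Sharma and Katewa [1], [2] showed that several versions of this requirement lead to one convex program, the SMEC problem. Its optimal cost $J^*$ tells whether a target is affordable, so it matters even when the optimal input is never computed.

For unknown dynamics, [1] estimates the controllability matrix and the terminal covariance from repeated experiments, and bounds the error of the resulting plug-in cost. This requires $mT$ linearly independent input sequences, and the bound is driven by $\sqrt n+\sqrt{mT}$. We show that the dependence on $mT$ can be removed entirely. At fixed accuracy, the dependence of the excitation on $n$ can be reduced by a factor $\log^2 n$, and when $mT\ge n$ it can be reduced no further.

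Earlier work on data-driven minimum-energy control concerns the input itself, computed from noiseless experiments [3] or approximated from random ones [4]. The lower bounds in [5] also concern the quality of a learned decision, and they are local bounds for large samples. We know of no earlier lower bound for estimating the SMEC cost.

The closest statistical work is that of Kong and Valiant [6]. They estimate the optimal value of a regression problem from too few samples to find its minimizer, and prove lower bounds for independent samples. Logarithmic savings through polynomial approximation and moment matching are known for entropy estimation [7], and analogous savings and their limits were recently studied for quantum spectra [8]–[10]. We follow this general scheme. The added difficulty is that the experimenter chooses each input after seeing the earlier data. For noiseless matrix–vector products, rotation invariance removes such adaptivity [11], but that argument does not cover many weak, noisy experiments that span the input space. In a quantum model, [12] handles adaptivity by martingale estimates for moments of fixed order. Our proof needs control of polynomials whose degree is proportional to $n$.

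This paper makes three contributions.

1. We show that the matrix which determines the SMEC solution is the covariance of a simple statistic of repeated random experiments. This gives an estimator that attains the rate in the abstract for all $n,m,T$, with no stability or controllability assumption (Theorem 1).
2. We prove a matching lower bound for $mT\ge n$. It holds for adaptive methods with a fixed number of runs, even if the noise covariances are known and the system is stable (Theorem 2).
3. We show that adaptive noisy measurements of small total energy contract rotation-invariant Hermite polynomials geometrically in their degree, up to degree of order $n$ (Lemma 6).

*Notations:* $A^\top$ is a transpose and $A^T$ is a power. We write $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor. For $n\times n$ matrices, $\tau=\operatorname{tr}/n$. A *standard* matrix has independent $\mathcal N(0,1)$ entries. The letter $c$ denotes positive absolute constants, and $\tilde O(\cdot)$ hides powers of $\log n$.

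## II. Problem Formulation

### A. The SMEC Problem and Its Dual Function

Consider the system

$$x(t+1)=Ax(t)+Bu(t)+w(t),$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and independent $x(0)\sim\mathcal N(0,\Sigma_0)$ and $w(t)\sim\mathcal N(0,\Sigma)$, where $\Sigma_0,\Sigma\succ0$. Stack $u(T-1),\dots,u(0)$ into $u\in\mathbb R^{mT}$. Then $x(T)\sim\mathcal N(Cu,\Sigma_e)$, where

$$C=[B\ \ AB\ \cdots\ A^{T-1}B],\qquad \Sigma_e=A^T\Sigma_0(A^T)^\top+\sum_{t<T}A^t\Sigma(A^t)^\top .$$

For a target $x_f\neq0$, a level $\gamma>0$ and $Q_T=I_T\otimes Q\succ0$, the normalized-error SMEC problem of [1] is

$$J^*=\min\{u^\top Q_Tu:\ (Cu-x_f)^\top\Sigma_e^{-1}(Cu-x_f)\le\gamma\}.$$

Let $S(\nu)=CQ_T^{-1}C^\top+\Sigma_e/\nu$. The Lagrange dual function is $h(\nu)-\gamma\nu$, where

$$h(\nu)=x_f^\top S(\nu)^{-1}x_f=\sum_{i=1}^n\frac{\nu\,\tilde x_i^2}{1+\nu\lambda_i}.\tag{1}$$

Here $\lambda_i\ge0$ are the eigenvalues of $\Sigma_e^{-1/2}CQ_T^{-1}C^\top\Sigma_e^{-1/2}$, and $\tilde x_i$ are the coordinates of $\Sigma_e^{-1/2}x_f$ in an orthonormal eigenbasis. The function $h$ is increasing and concave, and $h'(\nu)$ is the value of the constraint function at the minimizer of the Lagrangian.

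**Assumption 1.** A number $\bar\nu>0$ with $h'(\bar\nu)\le\gamma$ is known.

Equivalently, there is an optimal multiplier $\nu^*\le\bar\nu$. We call such instances *admissible*. They satisfy

$$J^*=\max_{0\le\nu\le\bar\nu}\{h(\nu)-\gamma\nu\}.\tag{2}$$

### B. Experiments and Excitation

A *method* is given $\Sigma_0,\Sigma,Q,x_f,\gamma,\bar\nu$, but not $(A,B)$. It runs the system $N$ times with independent noise, where $N$ is any finite number depending only on $(n,m,T,\epsilon)$. In run $i$ it applies an input $u^{(i)}$ and records the terminal state. The input may depend on earlier records and on internal randomness. The *excitation* of the method is

$$\max_{1\le j\le mT}\ \mathbb E\sum_{i=1}^N\big(Q_T^{1/2}u^{(i)}\big)_j^2 .$$

For example, if $Q=I$ and every input entry has mean square $\sigma^2$, the excitation is $N\sigma^2$.

The method returns an estimate $\hat J$. Let $\mathcal P^*$ be the infimum of all $\mathcal P$ for which some method, on every admissible instance, has excitation at most $\mathcal P$ and satisfies

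$$\mathbb P\{|\hat J-J^*|\le\epsilon(J^*+\gamma\bar\nu)\}\ge 3/4.\tag{3}$$

We will compare $\mathcal P^*$ with $\bar\nu\,\mathcal R(n,\epsilon)$, where

$$\mathcal R(n,\epsilon)=\frac{n\log^2(1/\epsilon)}{\log^2(n/\epsilon)}+\frac1{\epsilon^2}.$$

Using $Q_T^{1/2}u/\sqrt{\bar\nu}$ as the input, with identity weight, divides the cost, the multiplier and the excitation by $\bar\nu$. All constructions and proofs therefore take $Q=I$ and $\bar\nu=1$.

## III. Data-Driven Estimation of the Optimal Cost

### A. An Exact Law for the Dual Function

We use the repeated experiments of [1], without their rank condition. Draw $N_e$ input sequences with independent $\mathcal N(0,\sigma^2)$ entries, and apply each one $N_r\ge2$ times. Let $X^{(j)}\in\mathbb R^{n\times N_e}$ hold the terminal states of repetition $j$, and let $\bar X$ be the average of these matrices. With $\nu_0=N_r\sigma^2$, the excitation is $N_e\nu_0$.

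For $t\ge0$, $\nu=\nu_0/(1+t^2)$ and $d=N_e-n+1$, define

$$X_t=\frac1\sigma\Big(\bar X+t\,\frac{X^{(1)}-X^{(2)}}{\sqrt{2N_r}}\Big),\qquad \hat h(\nu)=d\;x_f^\top(X_tX_t^\top)^{-1}x_f .$$

Adding differences of replicates to raise the noise level, and then extrapolating to a lower level, is the idea of empirical simulation extrapolation [13]. In our problem the inverse noise level is the Lagrange multiplier.

**Lemma 1** (*Chi-square law*). Let $N_e\ge2n+2$. Then $d\,h(\nu)/\hat h(\nu)\sim\chi^2_d$ for each $0<\nu\le\nu_0$, and

$$\mathbb E\sup_{\nu_0/2\le\nu\le\nu_0}\log^2\frac{\hat h(\nu)}{h(\nu)}=O(1/N_e).\tag{4}$$

*Proof.* Put $\Sigma'=\Sigma_e/\nu_0$. The derivative $\dot X=dX_t/dt$ is independent of $\bar X$ and has independent $\mathcal N(0,\Sigma')$ columns. The columns of $X_t$ are therefore independent, centered and Gaussian, with covariance $CC^\top+(1+t^2)\Sigma'=S(\nu)$.

Fix $t\ge0$, and choose state coordinates in which $S(\nu)=I$ and $x_f$ is parallel to $e_1$. Let $\theta$ be the least-squares coefficient of the first row of $X_t$ on the other rows, and put $b=(1,-\theta^\top)^\top$. Then

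$$X_tX_t^\top b=\|X_t^\top b\|^2e_1,\qquad d\,h/\hat h=\|X_t^\top b\|^2 .$$

By classical regression theory [14], $\|X_t^\top b\|^2\sim\chi_d^2$ is independent of $\theta$, and $\mathbb E\,\theta\theta^\top=I/(N_e-n)$. This proves the first claim.

In these coordinates $(1+t^2)\Sigma'\preceq I$, and $\dot X=t\Sigma'X_t+R$. Here $R$ is independent of $X_t$ and has independent centered Gaussian columns with covariance at most $I$. Differentiation gives

$$\frac{d}{dt}\log\frac{\hat h}{h}=-2t\,(b-e_1)^\top\Sigma'e_1-2\,\frac{b^\top RX_t^\top b}{\|X_t^\top b\|^2}.$$

The two terms have second moments at most $4/(N_e-n)$ and $4\,\mathbb E\|b\|^2/(d-2)$, both $O(1/N_e)$. Also $\mathbb E\log^2(\chi_d^2/d)=O(1/d)$. Integrating over $t\in[0,1]$ gives (4). ∎

### B. Extrapolation in the Multiplier

Estimating $h(1)$ by Lemma 1 takes excitation of order $n$. Smaller multipliers are cheaper, and their relative accuracy $n^{-1/2}$ is much better than we need. The next lemma trades this surplus accuracy for a larger range of multipliers.

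**Lemma 2** (*Extrapolation*). Let $K\ge1$ be an integer, $0<\nu_0<1$, and $z_i=i/(32K)$ for $0\le i\le4K$. Suppose the values $h(\nu_0/(1+z_i))$ are known to relative error $e^{-15K}$. Then for each $\nu\in(\nu_0,1]$, a fixed linear combination of them approximates $h(\nu)$ to within

$$2\big(e^{-2K\sqrt{\nu_0}}+e^{-K}\big)h(1).$$

*Proof.* Substituting $x=1/(1+\nu_0\lambda_i)$ in (1) gives

$$H(z):=h\Big(\frac{\nu_0}{1+z}\Big)=\int_0^1\frac{d\omega(x)}{1+zx},$$

where $\omega$ is a positive measure of mass $h(\nu_0)\le h(1)$. Up to sign, the moments of $\omega$ are the Taylor coefficients of $H$ at zero.

Let $\hat H$ be the polynomial of degree at most $4K$ that interpolates the given values at the nodes $z_i$. On the complex circle $|z|=1/8$, the error of exact interpolation of $1/(1+zx)$ has modulus

$$\Big|\frac1{1+zx}\prod_i\frac{(z_i-z)x}{1+z_ix}\Big|\le4^{-4K}.$$

On the same circle, the moduli of the Lagrange basis polynomials sum to at most $\sum_i(8K)^{4K}/(i!\,(4K-i)!)\le(4e)^{4K}$. By Cauchy's estimate, the coefficients of $\hat H$ give the $j$th moment of $\omega$ with error at most

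$$8^j\big(4^{-4K}+(4e)^{4K}e^{-15K}\big)h(1).\tag{5}$$

Now let $z=\nu_0/\nu-1\in[\nu_0-1,0)$, and let $\mathcal T_K$ be the Chebyshev polynomial of degree $K$. The function

$$p(x)=\frac{1-\mathcal T_K(2x-1)/\mathcal T_K(-2/z-1)}{1+zx}$$

is a polynomial of degree $K-1$. We have $\mathcal T_K(-2/z-1)\ge\mathcal T_K\big(\frac{1+\nu_0}{1-\nu_0}\big)\ge\frac12e^{2K\sqrt{\nu_0}}$. Hence

$$\Big|\int p\,d\omega-h(\nu)\Big|\le2e^{-2K\sqrt{\nu_0}}h(\nu).$$

Expanding $1/(1+zx)$ in powers of $x$ shows that every coefficient of $p$ has modulus at most $1+\mathcal T_K(3)\le2\cdot6^K$. By (5), evaluating $\int p\,d\omega$ with the estimated moments adds an error of at most

$$48^K\big(4^{-4K}+(4e)^{4K}e^{-15K}\big)h(1)\le2e^{-K}h(1).\qquad∎$$

**Theorem 1** (*Sufficient excitation*). For all $n,m,T$ and $0<\epsilon\le1/2$, we have $\mathcal P^*=O(\bar\nu\,\mathcal R(n,\epsilon))$. The bound is attained by a non-adaptive method that does not use $\Sigma_0$ or $\Sigma$.

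*Proof.* Let $g=\lceil2/\epsilon\rceil$ and $\mathcal G=\{1/g,2/g,\dots,1\}$. Suppose we find $\tilde h$ with $|\tilde h-h|\le\epsilon h(1)/2$ on $\mathcal G$, and set $\hat J=\max_{\nu\in\mathcal G}\{\tilde h(\nu)-\gamma\nu\}$. Since $h$ is increasing, rounding $\nu^*$ up to the grid loses at most $\gamma/g$ in (2). Since $h(1)\le J^*+\gamma$, we obtain $|\hat J-J^*|\le\epsilon(J^*+\gamma)$.

It remains to construct $\tilde h$. Put $K=\lfloor(\log n)/45\rfloor$ and $\ell=\log(8/\epsilon)$.

Suppose first that $K\le\ell$, so that $\mathcal R$ has order $n+\epsilon^{-2}$. For each $0\le i\le\lceil\log_2g\rceil$, collect a data set with

$$\nu_0=2^{-i},\qquad N_e=2n+2+\lceil c(3/2)^i\epsilon^{-2}\rceil .$$

For large $c$, (4) and Markov's inequality give relative error at most $\epsilon/2$ on all of $[1/g,1]$, with probability at least $3/4$. The total excitation is $O(n+\epsilon^{-2})$.

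Suppose next that $K>\ell$, so that $K$ has order $\log(n/\epsilon)$. Collect one data set with $\nu_0=(\ell/K)^2$ and $N_e=2n+2$. Its excitation is $O(\mathcal R)$. By Lemma 1 and Chebyshev's inequality, a given value $\hat h(\nu)$ has relative error above $e^{-15K}$ with probability at most $8e^{30K}/n\le8e^{-15K}$. We need the $4K+1$ values of Lemma 2, and at most $g\le e^K$ grid values with $\nu\le\nu_0$. All of them are accurate with probability at least $3/4$. Lemma 2 then supplies the other grid values with error at most $4e^{-\ell}h(1)=\epsilon h(1)/2$. ∎

We note three features of this result.

- *Comparison with [1].* Take $Q=I$ and $\Sigma_e=I$. At excitation $\mathcal P$, the squared bound on the error in $C$ in [1, Sec. V] is at least $(n+mT)/\mathcal P$. The cost bound there requires this to be below $\lambda_{\min}(S(\nu^*))$. Whenever $CC^\top$ has an eigenvalue below $1/\nu^*$, this forces $\mathcal P>\nu^*(n+mT)/2$.
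- *Persistence of excitation.* The number of distinct input sequences does not depend on $mT$, so they need not span the input space.
- *Confidence.* The median of $O(\log(1/\beta))$ independent estimates has failure probability at most $\beta$.

## IV. Fundamental Limit on Estimating the Optimal Cost

We now construct two families of systems whose optimal costs differ, and show that weak experiments cannot tell them apart.

### A. Reduction to a Static Problem

A *static instance* consists of an unknown invertible matrix $G\in\mathbb R^{n\times n}$ and a known target $x_f$. A query $v_i$ returns $Gv_i+\xi_i$, with independent $\xi_i\sim\mathcal N(0,I)$. Its $h$ and $J^*$ are defined with $C=G$, $\Sigma_e=I$ and $\gamma=1$. The *transcript* of a query scheme consists of $x_f$, the internal randomness and all replies.

**Lemma 3** (*Reduction*). Let $mT\ge n$, $\epsilon<1/5$ and $J_0\in[0,1]$. Let $\pi_0,\pi_1$ be distributions on static instances such that

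$$\pi_0\{h'(1)<1,\ J^*<J_0\}\ge0.99,\qquad \pi_1\{h'(1)<1,\ J^*>J_0+5\epsilon\}\ge0.99 .$$

If $\mathcal P>\mathcal P^*$, there is an adaptive scheme that always satisfies

$$\sum_i\|v_i\|^2\le400n\mathcal P,\qquad\sum_i(e_1^\top v_i)^2\le400\mathcal P,\tag{6}$$

and whose transcript laws under $\pi_0$ and $\pi_1$ have total variation distance at least $1/3$.

*Proof.* We first realize every $G$ by a stable system. Write $n=n_1+\dots+n_m$ with $0\le n_i\le T$. The polynomial $z^T-\delta^T$ has a real monic divisor of every degree up to $T$. Let $A_0$ be block diagonal, with one companion block for a divisor of each nonzero degree $n_i$, and with ones on the subdiagonal of each block. Let $B_0$ feed input $i$ into the first coordinate of block $i$. Then $A_0^T=\delta^TI$.

As $\delta\to0$, the controllability matrix $C_0$ of $(A_0,B_0)$ tends to a matrix whose rows are distinct coordinate vectors. Fix $0<\delta<1$ so small that every row of $\Theta=(C_0C_0^\top)^{-1/2}C_0$ has $\ell_1$ norm at most $2$. With $R=G(C_0C_0^\top)^{-1/2}$, set

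$$A=RA_0R^{-1},\qquad B=RB_0,\qquad\Sigma_0=\delta^{-2T}I,\qquad\Sigma=\zeta I .$$

The covariances $\Sigma_0,\Sigma$ do not depend on $G$. Moreover $C=G\Theta$, $CC^\top=GG^\top$, and $\Sigma_e\to I$ as $\zeta\to0$.

Take a method that satisfies (3) with excitation $\mathcal P$ and $N$ runs. By continuity, we can fix $\zeta>0$ so that the following hold with probability at least $0.98$ under each prior:

- the dynamic instance is admissible and obeys the same strict bound on $J^*$;
- replacing $\Sigma_e$ by $I$ changes the law of the $N$ noise vectors by at most $0.01$ in total variation.

Put $v_i=\Theta u^{(i)}$. On such an instance, Minkowski's inequality gives $\mathbb E\sum_i(e_j^\top v_i)^2\le4\mathcal P$ for every $j$. Stopping the method just before it would violate (6) therefore lowers its success probability by at most $0.02$. When it is fed static replies, it still succeeds with probability at least $0.72$.

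On success, the test $\hat J>J_0+2\epsilon$ identifies the prior. This test is thus correct with probability at least $0.7$ under each prior. ∎

*Remark 1 (Hard instances with $m\ge n$).* If $m\ge n$, we may instead take $A=0$, $B=[G\ \ 0]$ and $\Sigma_0=\Sigma=I$. The large initial covariance and small process noise are needed only for underactuated systems. □

### B. Two Families with Different Costs

In this subsection $n$ is large and $n^{-1/10}\le\epsilon\le1/e$. All asymptotic statements are uniform in $\epsilon$. Set

$$k=\lceil\log n\rceil,\qquad\eta=\frac{\log(1/\epsilon)}{24k},\qquad s=\frac{1-\eta}{1+\eta}.$$

Then $1/(24k)\le\eta\le1/240$ and $e^{-3\eta}\le s\le e^{-2\eta}$. For independent standard $n\times n$ matrices $Z_0,Z_1$, let

$$Z=sZ_0+\sqrt{1-s^2}\,Z_1,\qquad V_0=Z_0Z_0^\top/n,\qquad V=ZZ^\top/n .$$

Our instances are $G=Z/(\eta\sqrt n)$ and $x_f=y/\sqrt{\eta n}$, with a random vector $y$ specified below. For them,

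$$h(\nu)=\tfrac1n\,y^\top g_\nu(V)y,\qquad g_\nu(x)=\frac{\eta}{x+\eta^2/\nu}.$$

Let $\mu$ be the Marchenko–Pastur law, with density $\frac1{2\pi}\sqrt{(4-x)/x}$ on $[0,4]$. Its Stieltjes transform gives

$$\bar h(\nu):=\int g_\nu\,d\mu=\sqrt{\nu+\eta^2/4}-\eta/2 .$$

Thus $\bar h'(1)<1/2$. The function $\bar h(\nu)-\nu$ has its maximum $\bar J=(1-\eta)^2/4$ at $\nu_\circ=(1-\eta^2)/4$.

Call $V$ *regular* if its spectrum lies in $\mathcal I=[0,4+n^{-1/4}]$ and its spectral distribution function is uniformly within $n^{-1/4}$ of that of $\mu$. Regularity fails with probability at most $e^{-c\sqrt n}$, for the following reasons. The expected distribution function is uniformly within $O(n^{-1/2})$ of that of $\mu$ [15, Thm. 1.1]. Replacing a column of $Z$ changes the distribution function by at most $2/n$, so the bounded differences inequality applies at $n$ quantiles of $\mu$. Finally, $\mathbb P\{\|Z\|_2>2\sqrt n+t\}\le e^{-t^2/2}$ [16].

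For regular $V$, integration by parts gives

$$\Big|\tau(\psi(V))-\int\psi\,d\mu\Big|\le n^{-1/4}\int_{\mathcal I}|\psi'| .\tag{7}$$

**Lemma 4** (*A perturbation with vanishing moments*). Fix $0<\alpha\le1/20$. For large $n$ there is a measurable map $F$ from positive semidefinite to symmetric matrices, commuting with orthogonal conjugation, such that $F(W)=0$ when $\|W\|_2>9$ and, for every $W$,

$$\|F(W)\|_2\le\alpha,\qquad\operatorname{tr}F(W)^2\le\alpha^2\eta n,\qquad\operatorname{tr}(F(W)W^j)=0\quad(0\le j<k).\tag{8}$$

Moreover, $\tau\big(F(V_0)\,g_{\nu_\circ}(V)\big)\ge\alpha\sqrt\epsilon/20$ with probability $1-o(1)$.

*Proof.* See Appendix A. ∎

We now define the priors. Given $(Z_0,Z_1)$, draw

$$y\sim\mathcal N(0,I)\ \text{ under }\pi_0,\qquad y\sim\mathcal N(0,I+F(V_0))\ \text{ under }\pi_1 .$$

The system has the same law under both priors. Only its alignment with the target differs.

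**Lemma 5** (*Separation*). If $\epsilon\le(\alpha/160)^2$ and $n$ is large, these priors satisfy the hypothesis of Lemma 3 with $J_0=\bar J+\epsilon$.

*Proof.* Let $\psi$ be $g_\nu$ or $\partial_\nu g_\nu$, with $\nu\in\{\nu_\circ,1\}$. Each of these functions is positive, decreasing and at most $1/\eta$. By (7), $\tau(\psi(V))=\int\psi\,d\mu+o(\epsilon)$ for regular $V$.

Given the matrices, $y^\top\psi(V)y/n$ has variance $\tilde O(1/n)$. Its mean is $\tau(\psi(V))$ under $\pi_0$, and $\tau((I+F(V_0))\psi(V))$ under $\pi_1$. The following statements therefore hold with probability $1-o(1)$.

Under either prior, $h'(1)\le(1+\alpha)/2+o(1)<1$. Under $\pi_0$, concavity gives

$$J^*\le h(\nu_\circ)-\nu_\circ+|h'(\nu_\circ)-1|=\bar J+o(\epsilon).$$

Under $\pi_1$, Lemma 4 gives $J^*\ge h(\nu_\circ)-\nu_\circ\ge\bar J+8\epsilon-o(\epsilon)$. ∎

### C. Information in Adaptive Experiments

Call a function of $Z$ *invariant* if it is unchanged by $Z\mapsto ZO$ for every orthogonal $O$. The next lemma plays the role that Fourier growth bounds play for decision trees [17].

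**Lemma 6** (*Adaptive contraction*). Let $Z$ be a standard $n\times n$ matrix and $0<\kappa\le1/2$. Let $\mathcal F$ be the transcript of finitely many adaptive measurements $Zu_i+\xi_i$, with independent $\xi_i\sim\mathcal N(0,I)$ and $\sum_i\|u_i\|^2\le\kappa^2n$. If $H$ is an invariant element of the Hermite chaos of degree $2j$, and $1\le j\le\kappa n$, then

$$\mathbb E\big(\mathbb E[H\mid\mathcal F]\big)^2\le(1152\kappa)^j\,\mathbb EH^2 .$$

*Proof.* **Step 1: reduction to two phases.** Call $ZR+\Xi R^{1/2}$, with $\Xi$ standard, an *observation of precision* $R\succeq0$. A measurement with input $u$ is equivalent to an observation of precision $uu^\top$. The sum of independent observations of precisions $R_1$ and $R_2$ has precision $R_1+R_2$ and is sufficient for $Z$. It can therefore be split back into two such independent observations without knowledge of $Z$.

We simulate the transcript from one observation of precision $\kappa I$, followed by at most $\kappa n$ exact products $Zw$. The simulator keeps a reserve which, given $Z$ and the transcript so far, is an observation of precision $\kappa I-D$. Initially $D=0$.

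To answer $u$, write $D+uu^\top=D_++D_-$, where $D_+$ is the spectral part with eigenvalues above $\kappa$. Query the corresponding eigenvectors exactly, generate a fresh observation of precision $D_+$, and add it to the reserve. The reserve now has precision $uu^\top+(\kappa I-D_-)$. Split off the reply and set $D=D_-$. Each exact query removes more than $\kappa$ from the trace of $D$, and the total trace added is at most $\kappa^2n$. Hence there are at most $\kappa n$ exact queries.

By Jensen's inequality, it suffices to prove the lemma for these two-phase data. We condition on all internal randomness and take the exact queries to be $\lfloor\kappa n\rfloor$ orthonormal vectors.

**Step 2: a martingale representation.** Given the data, $Z$ is distributed as $M+\Xi\Gamma^{1/2}$. The pair $(M,\Gamma)$ has the law of the endpoint of

$$dM_t=d\beta_t\,v_t^\top,\qquad d\Gamma_t=-v_tv_t^\top dt,\qquad M_0=0,\quad\Gamma_0=I,$$

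where $\beta_t$ is Brownian motion in $\mathbb R^n$. In the first phase $v_t$ runs through $e_1,\dots,e_n$, each for time $\kappa/(1+\kappa)$. In the second it runs through the exact queries, each for time $1/(1+\kappa)$. The total time is $t_*\le2\kappa n$, and $v_t$ is always a unit eigenvector of $\Gamma_t$.

For a polynomial $p$, let $\mathsf Wp$ be obtained by replacing each power of each variable by the monic Hermite polynomial of that degree. Put $[p]_t=\mathbb E_\Xi(\mathsf Wp)(M_t+\Xi\Gamma_t^{1/2})$, so that $[p]_0=p(0)$. The map $\mathsf W$ commutes with differentiation, and the Itô correction cancels the drift of $\Gamma_t$. Thus

$$d[p]_t=\sum_i[\partial_ip]_t\,d\beta_{t,i},\tag{9}$$

where $\partial_i$ is the derivative in the direction $e_iv_t^\top$.

**Step 3: a recursion.** We have $H=\mathsf Wp$ for a homogeneous invariant polynomial $p$. Every invariant polynomial of a matrix $X$ is a polynomial in the entries of $XX^\top$ [18]. Hence $p(X)=\langle\mathcal A,(XX^\top)^{\otimes j}\rangle$. The tensor $\mathcal A$ has $j$ pairs of indices, and we take it symmetric within each pair and under permutations of the pairs.

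For $a+b\le j$, define a tensor-valued polynomial $p_{a,b}(X)$ as follows. Contract $a$ pairs of $\mathcal A$ with $XX^\top$. In each of $b$ further pairs, contract one index with the row index of $X$, which leaves a free *column index*. Leave the other pairs free.

Put $P_{a,b}=[p_{a,b}]_t$. Let $|\cdot|$ be the Euclidean tensor norm with weight matrix $I+\Gamma_t$ on each column index. Let $P\cdot v$ denote contraction of one column index with $v_t$. By symmetry, its norm does not depend on which index is chosen. Define

$$\Psi_{a,b}(t)=\mathbb E|P_{a,b}|^2+b\int_0^t\mathbb E|P_{a,b}\cdot v|^2 .$$

The integral compensates for the decrease of the weight. So $\Psi_{0,0}=\|\mathcal A\|^2$, and in all other cases (9) gives

$$\Psi_{a,b}(t)=\int_0^t\mathbb E\sum_i\big|[\partial_ip_{a,b}]\big|^2 .$$

Regard $i$ as one more tensor index. By the product rule,

$$[\partial p_{a,b}]=2a\,P_{a-1,b+1}\cdot v+\sum_{r=1}^bU_r ,$$

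where $U_r$ is a reindexed copy of $P_{a,b-1}\otimes v_t$ with $v_t$ in the $r$th column position. Since $(I+\Gamma_t)v_t=\lambda v_t$ with $1\le\lambda\le2$, we have $|U_r|^2\le2|P_{a,b-1}|^2$. For $r\ne r'$, the inner product of $U_r$ and $U_{r'}$ equals $\lambda^2$ times an inner product of two reindexed copies of $P_{a,b-1}\cdot v$. It is therefore at most $4|P_{a,b-1}\cdot v|^2$. Using $|x+x'|^2\le2|x|^2+2|x'|^2$, we obtain

$$\Psi_{a,b}(t)\le\frac{8a^2}{b+1}\Psi_{a-1,b+1}(t)+4b\int_0^t\Psi_{a,b-1}+8b\,\Psi_{a,b-1}(t).$$

Induction on $2a+b$ now gives

$$\Psi_{a,b}(t)\le384^a\,24^b\,\frac{(a!)^2\,b!}{(a+b)!}\,(t+j)^{a+b}\|\mathcal A\|^2 ,$$

because the three terms contribute at most $1/2$, $1/6$ and $1/3$ of this bound. In particular,

$$\mathbb E[p]_{t_*}^2=\Psi_{j,0}(t_*)\le(1152\kappa n)^j\,j!\,\|\mathcal A\|^2 .\tag{10}$$

**Step 4: the norm of $H$.** Let $z_l$ denote the columns of $Z$. For each set $\mathcal S$ of $j$ columns, the part of $H$ of degree two in each of them is $j!\,\langle\mathcal A,\bigotimes_{l\in\mathcal S}(z_lz_l^\top-I)\rangle$. These parts are orthogonal to one another and to the rest of $H$. Since $j\le n/2$,

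$$\mathbb EH^2\ge\binom nj(j!)^22^j\|\mathcal A\|^2\ge n^j\,j!\,\|\mathcal A\|^2 .$$

Together with (10), this proves the lemma. ∎

Lemma 6 reduces the adaptive problem to a static second moment, which we bound next.

**Lemma 7** (*Second moment*). Let $Z,Z'$ be jointly Gaussian standard matrices whose corresponding entries form independent pairs with correlation $q=10^{-4}$. With $F$ as in Lemma 4,

$$\mathbb E\det\big(I-F(ZZ^\top/n)\,F(Z'Z'^\top/n)\big)^{-1/2}\le1+O(\alpha^2),$$

where the implied constant is absolute.

*Proof.* See Appendix B. ∎

### D. The Lower Bound

**Theorem 2** (*Necessary excitation*). There are absolute constants $c,\epsilon_0>0$ such that, whenever $mT\ge n$ and $0<\epsilon\le\epsilon_0$,

$$\mathcal P^*\ge c\,\bar\nu\,\mathcal R(n,\epsilon).$$

This remains true if only instances with stable $A$ are considered.

*Proof.* Let $\mathcal P>\mathcal P^*$. All systems used below come from Lemma 3 and are stable.

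We begin with the term $\epsilon^{-2}$. For $x_f=2e_1$ and $G=\operatorname{diag}(a,1,\dots,1)$ with $a>1$, we have $h'(1)<1$ and $J^*=a^{-2}$. Apply Lemma 3 to the two values $a^{-2}=1/4$ and $a^{-2}=1/4+7\epsilon$. By (6), the Kullback–Leibler divergence between the transcripts is $O(\epsilon^2\mathcal P)$. Pinsker's inequality gives $\mathcal P\ge c\epsilon^{-2}$. This proves the theorem when $n$ is below any absolute constant.

For the other term we may assume $\epsilon\ge n^{-1/10}$, since $\mathcal P^*$ can only grow as $\epsilon$ decreases and this term never exceeds $n$. Take the priors of Section IV-B, and put $\kappa=q^2/4608$. Suppose that $400\mathcal P\le\kappa^2\eta^2n$. By (6), the scheme of Lemma 3 then measures $Z$ with total energy at most $\kappa^2n$.

Let $\Lambda^\circ(Z_0,y)$ be the density of $\mathcal N(0,I+F(V_0))$ relative to $\mathcal N(0,I)$. It is invariant in $Z_0$. Its Hermite expansion in $Z_0$ therefore consists of invariant components $H_j(\cdot,y)$ of degree $2j$. By Mehler's formula, the density of $(Z,y)$ under $\pi_1$ relative to $\pi_0$ is

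$$\Lambda=\sum_{j\ge0}s^{2j}H_j(Z,y).$$

All expectations below are under $\pi_0$.

Under $\mathcal N(0,I)$, the product of the relative densities of $\mathcal N(0,I+F)$ and $\mathcal N(0,I+F')$ has mean $\det(I-FF')^{-1/2}$. Since $\mathbb EH_0=1$, Lemma 7 and (8) give

$$\mathbb E(H_0-1)^2+\sum_{j\ge1}q^{2j}\,\mathbb EH_j^2=O(\alpha^2),\qquad\sum_{j\ge0}\mathbb EH_j^2\le e^{\alpha^2\eta n}.\tag{11}$$

For $1\le j\le\kappa n$, we apply Lemma 6 conditionally on $y$. It shows that conditioning on the transcript $\mathcal F$ multiplies the $L^2$ norm of $H_j$ by at most $(q/2)^j$. For $j>\kappa n$, we use the factor $s^{2j}$ and the second bound in (11). This gives

$$\big\|\mathbb E[\Lambda\mid\mathcal F]-1\big\|_{L^2}\le O(\alpha)\sum_{j\ge0}2^{-j}+\exp\big(-4\kappa\eta n+\alpha^2\eta n/2\big).$$

Choose $\alpha$ to be a small absolute constant with $\alpha^2\le\kappa$, and then choose $\epsilon_0\le(\alpha/160)^2$. For large $n$ the right side is below $1/3$. Since $\mathbb E[\Lambda\mid\mathcal F]$ is the likelihood ratio of the transcripts, this contradicts Lemmas 3 and 5. Therefore

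$$\mathcal P>\frac{\kappa^2\eta^2n}{400}\ge c\,\frac{n\log^2(1/\epsilon)}{\log^2(n/\epsilon)}.\qquad∎$$

Theorems 1 and 2 give the following regimes when $mT\ge n$.

- *Fixed accuracy.* The required excitation has order $\bar\nu n/\log^2n$ as $n\to\infty$.
- *Polynomial accuracy.* If $\epsilon\le n^{-a}$ for a fixed $a>0$, the logarithmic saving disappears and the order is $\bar\nu(n+\epsilon^{-2})$.
- *Bounded input power.* If $Q=I$ and every input entry has mean square at most $\sigma^2$, then at least $c\,\bar\nu\,\mathcal R(n,\epsilon)/\sigma^2$ runs are necessary.

A standard Fano argument shows that the logarithmic saving is not available for computing the input.

**Proposition 1** (*The input is harder than the cost*). Let $m\ge n$, with $n$ large. Suppose that on every admissible instance a method returns, with probability $3/4$, a feasible input of cost at most $2J^*$. Then its worst-case excitation $\mathcal P$ is at least $c\,\bar\nu n$.

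*Proof.* Take $A=0$, $\Sigma_0=\Sigma=I$, $\gamma=1$, $x_f=2e_1$ and $B=2e_1[\theta^\top\ 0]$, with $\theta\sim\mathcal N(0,I_n/n)$. If $\|\theta\|^2\ge1/2$, the instance is admissible and $J^*\le1/2$. Success then yields a vector $v$ with $\|v\|\le1$ and $\theta^\top v\ge1/2$. For a fixed $v$, this event has probability at most $e^{-n/8}$.

Let $v_i$ be the $n$ entries of $u^{(i)}$ that multiply $\theta$, and stop the method before $\sum_i\|v_i\|^2$ exceeds $100n\mathcal P$. It still succeeds with probability at least $0.7$. The mutual information between $\theta$ and the data is

$$\tfrac12\,\mathbb E\log\det\Big(I+\tfrac4n\sum_iv_iv_i^\top\Big)\le200\mathcal P .$$

Fano's inequality gives $200\mathcal P\ge0.7n/8-\log2$. ∎

## V. Conclusion

For $mT\ge n$ and a known bound on the multiplier, we determined up to absolute constants the excitation needed to estimate the optimal SMEC cost to small error with constant confidence. It does not depend on the horizon or the number of inputs, and adaptive experiments do not improve its order. For $m\ge n$ and fixed accuracy, it is asymptotically smaller than the excitation needed to compute a good input.

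We did not optimize the constants, and the saving from extrapolation appears only for extremely large $n$. At practical dimensions the estimator of Lemma 1 is the relevant one. The sharp rate for $mT<n$ remains open, as does the rate for underactuated systems whose covariances $\Sigma_0$ and $\Sigma$ are comparable.

## Appendix

### A. Proof of Lemma 4

**Orthogonal polynomials.** Define $p_{-1}=p_0=1$ and $p_{\ell+1}=(2-x)p_\ell-p_{\ell-1}$. With $x=4\sin^2\phi$, we have $p_\ell=\cos((2\ell+1)\phi)/\cos\phi$ and $d\mu=\frac4\pi\cos^2\phi\,d\phi$. These polynomials are therefore orthonormal for $\mu$. They satisfy $|p_\ell|\le\sqrt2$ on $[0,2]$ and $|p_\ell|\le(2\ell+1)\exp(\ell n^{-1/8})$ on $\mathcal I$. On $\mathcal I$, the recurrence gives

$$\sum_{\ell\ge r}s^\ell p_\ell=s^r\frac{p_r-sp_{r-1}}{(1-s)^2+sx},\qquad g_{\nu_\circ}=\frac{1-\eta}2\sum_{\ell\ge0}s^\ell p_\ell .\tag{12}$$

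Truncating these series at $L=\lceil\log^3n\rceil$ changes them by at most $1/n$ on $\mathcal I$. Let $\tilde g$ be the truncation of $g_{\nu_\circ}$, and put

$$f=\alpha\eta\sum_{\ell=k}^Ls^\ell p_\ell .$$

On $[0,2]$ we have $|f|\le\sqrt2\,\alpha\eta/(1-s)\le3\alpha/4$. On the rest of $\mathcal I$, (12) gives $|f|\le3\alpha\eta ke^{-2\eta k}+1/n\le3\alpha/4$. Also $\int f^2d\mu\le\alpha^2\eta^2/(1-s^2)\le\alpha^2\eta/2$.

**Definition of $F$.** If $W$ is not regular, set $F(W)=0$. Otherwise, let $F(W)$ be $f(W)$ minus its Frobenius-orthogonal projection onto the span of $p_0(W),\dots,p_{k-1}(W)$.

A polynomial of degree at most $2L$ has at most $2L$ monotone pieces. So (7) gives $\tau(p_i(W)p_j(W))=\delta_{ij}+\tilde O(n^{-1/4})$ for $i,j\le L$. The projection therefore has spectral norm $\tilde O(n^{-1/4})$, and $\tau(f(W)^2)=\int f^2d\mu+\tilde O(n^{-1/4})$. All properties in (8) follow.

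**Correlation with the resolvent.** When $V_0$ and $V$ are regular,

$$\tau\big(F(V_0)g_{\nu_\circ}(V)\big)=\Upsilon+\tilde O(n^{-1/4}),\qquad\Upsilon:=\tau\big(f(V_0)\tilde g(V)\big).$$

The polynomials in $V_0,V$ used below have degree $O(L)$ and coefficients $e^{O(L)}$. By Cauchy–Schwarz, irregular matrices contribute only $e^{-c\sqrt n}$ to their expectations.

We compute $\mathbb E\Upsilon$ by comparing $p_\ell(V)$ with a sum over paths, in the spirit of [19]. Define

$$\Pi_\ell(Z)_{i_0i_\ell}=(-n)^{-\ell}\sum\ \prod_{r=1}^\ell Z_{i_{r-1}j_r}Z_{i_rj_r},$$

where the sum is over paths with distinct rows $i_0,\dots,i_\ell$ and distinct columns $j_1,\dots,j_\ell$. Each monomial here is multilinear, so it is orthogonal to every other monomial of degree at most $2\ell$. It occurs in the same entry of $p_\ell(V)$ with the same coefficient. For the inner product $\langle X,Y\rangle=\mathbb E\,\tau(X^\top Y)$, counting paths gives

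$$\langle p_\ell(V),\Pi_\ell\rangle=\langle\Pi_\ell,\Pi_\ell\rangle=1-O(\ell^2/n).$$

Since $\langle p_\ell(V),p_\ell(V)\rangle=1+\tilde O(n^{-1/4})$, the distance from $p_\ell(V)$ to $\Pi_\ell(Z)$ is $\tilde O(n^{-1/8})$. The same holds for $V_0$ and $Z_0$. Multilinearity gives $\mathbb E[\Pi_\ell(Z)\mid Z_0]=s^{2\ell}\Pi_\ell(Z_0)$, and different lengths are orthogonal. Hence

$$\mathbb E\Upsilon=\frac{\alpha\eta(1-\eta)}2\sum_{\ell=k}^Ls^{4\ell}+\tilde O(n^{-1/8})\ge\frac{\alpha\sqrt\epsilon}{18},$$

where we used $1-s^4\le8\eta$ and $s^{4k}\ge\sqrt\epsilon\ge n^{-1/20}$.

It remains to show concentration. For $\psi\in\{f,\tilde g\}$, the derivative of $W\mapsto\psi(W)$ at a regular matrix has norm at most $\sup_{\mathcal I}|\psi'|$ in the Frobenius metric. This is $\tilde O(1)$ by Markov's inequality for polynomials. The gradient of $\Upsilon$ in $(Z_0,Z_1)$ thus has norm $\tilde O(1/n)$ when both matrices are regular. The Gaussian Poincaré inequality gives $\operatorname{Var}\Upsilon=\tilde O(n^{-2})$, which completes the proof. ∎

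### B. Proof of Lemma 7

We use Schwinger–Dyson equations at weak coupling, a technique developed for orthogonal matrix integrals in [20].

**Conditioning.** Put $X=Z/(3\sqrt n)$ and $E=F(ZZ^\top/n)/\alpha$, and define $X',E'$ in the same way. Condition on $X$ and on the orbit of $X'$ under $X'\mapsto O_1X'O_2^\top$, with $(O_1,O_2)\in SO(n)^2$. We may assume that all four matrices have spectral norm at most one, because otherwise the determinant equals one. The pair $(O_1,O_2)$ has density proportional to

$$\exp\big(\vartheta n\operatorname{tr}(X'X^\top)\big),\qquad\vartheta=9q/(1-q^2),$$

relative to Haar measure.

In the Frobenius metric, $SO(n)^2$ has Ricci curvature $(n-2)/4$, and the Hessian of the exponent has norm at most $2\vartheta n$. The difference is at least $n/8$ for $n\ge8$. The Bakry–Émery criterion [21, Sec. 4.4] then gives, for every $\rho$-Lipschitz function $\psi$,

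$$\operatorname{Var}\psi\le8\rho^2/n,\qquad\mathbb Ee^{\psi-\mathbb E\psi}\le e^{4\rho^2/n}.\tag{13}$$

**Words.** Regard $X,X'$ as maps from an input space to a state space, and $E,E'$ as maps on the state space. A *word* is a composable product of these letters and their transposes that starts and ends in the same space. We read words cyclically. A *junction* is a position between a primed and an unprimed letter, and the junctions divide a word into *blocks*. Rotations cancel inside a primed block. For a word $w$ with $p$ junctions, $\tau(w)$ is therefore $(p/\sqrt n)$-Lipschitz, so $\operatorname{Var}\tau(w)\le8p^2/n^2$.

The *pattern* of a word is its cyclic subsequence of letters $E,E'$. Call the word *good* if its pattern is

$$(E'E)^bE'E^a\qquad(a,b\ge0),\tag{14}$$

or the same with $E$ and $E'$ exchanged. Let $\chi_\ell$ be the supremum of $10^{-p}|\mathbb E\tau(w)|$ over good words with at most $2\ell$ letters other than $E,E'$. Clearly $\chi_\ell\le1$.

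Fix $\ell<k$. A good word without junctions has the form $E(XX^\top)^j$ or $E'(X'X'^\top)^j$ with $j\le\ell$, so its trace vanishes by (8).

Now let $w$ be good with $p\ge2$ junctions. A pattern (14) with $a=0$ and $b\ge1$ is cyclically one of the exchanged type with $a=2$. We may therefore assume $a\ge1$ or $b=0$. The first letter in (14) is then the only pattern letter in its block. Cut $w$ at the start of that block.

In any factorization $w=w^-w^+$ into words, one factor is good. Indeed, a nonempty prefix of (14) has the same form, and if $w^-$ has empty pattern then $w^+$ has the whole pattern.

**Integration by parts.** Rotate the primed letters in the space where $w$ was cut, with generator $\Omega=e_ie_j^\top-e_je_i^\top$. The derivative inserts $\pm\Omega$ at each junction lying in that space. The exponent has derivative $\vartheta n\operatorname{tr}(\Omega Y)$, where $Y=X'X^\top$ or $Y=X'^\top X$. Integrate the derivative of $\operatorname{tr}(\Omega^\top w)$ by parts and sum over $i<j$, using

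$$\sum_\Omega\Omega^\top M\Omega=(\operatorname{tr}M)I-M^\top,\qquad\sum_\Omega\operatorname{tr}(\Omega^\top w)\operatorname{tr}(\Omega Y)=\operatorname{tr}(wY)-\operatorname{tr}(wY^\top).$$

The result is

$$\Big(1-\frac1n\Big)\mathbb E\tau(w)=\sum\pm\,\mathbb E\Big[\tau(w^-)\tau(w^+)-\frac1n\tau\big((w^-)^\top w^+\big)\Big]\pm\vartheta\,\mathbb E\big[\tau(wY)-\tau(wY^\top)\big],$$

where the sum is over the other junctions in that space.

If $w$ is split after $i$ blocks, the factors have at most $i$ and $p-i$ junctions. One factor is good and the other has norm at most one. Hence

$$|\mathbb E\,\tau(w^-)\tau(w^+)|\le(10^i+10^{p-i})\chi_\ell+8p^2/n^2 .$$

The words $wY$ and $wY^\top$ are good and have at most $p+2$ junctions. Dividing by $10^p$ and taking suprema gives

$$\tfrac78\chi_\ell\le\tfrac29\chi_\ell+200\vartheta\,\chi_{\ell+1}+O(1/n).$$

Since $400\vartheta<1/e$, it follows that $\chi_\ell\le\chi_{\ell+1}/e+O(1/n)$. Iterating gives $\chi_0\le e^{-k}+O(1/n)=O(1/n)$. The word $(EE')^j$ is good and has $2j$ junctions, so $|\mathbb E\operatorname{tr}(EE')^j|=O(100^j)$.

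**The determinant.** Consider

$$\psi=-\tfrac12\log\det(I-\alpha^2EE')=\sum_{j\ge1}\frac{\alpha^{2j}}{2j}\operatorname{tr}(EE')^j .$$

Since $\alpha\le1/20$, this function has mean $O(\alpha^2)$ and Lipschitz constant $O(\alpha^2\sqrt n)$. By (13), $\mathbb Ee^\psi\le1+O(\alpha^2)$. Averaging over the conditioning proves the lemma. ∎
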